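# Learned Margins for Non-Decomposable Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained on imbalanced data are usually judged by metrics such as the F-measure, the G-mean or the Matthews correlation, which are not averages of a per-example loss. The known consistent methods for these metrics tune a threshold, solve a sequence of cost-sensitive problems, or optimize a non-convex objective. We determine when a single convex risk minimization suffices. We rewrite the metric in terms of rewards on input-prediction pairs, give the classes different margins, and learn those margins together with the scores. This yields a jointly convex, Bayes-consistent per-example loss for every multi-class linear-fractional metric, with an explicit excess error bound. For the F-measure, it is a piecewise quadratic loss in closed form. We then prove a converse. A regular metric admits a consistent convex loss, with any finite number of shared parameters and any decoder, if and only if it is monotone along every segment of confusion matrices. One shared parameter is then enough. In particular, there is no consistent convex loss for the macro F-measure, the mean intersection over union or the Matthews correlation. For the G-mean and the H-mean, even non-convex losses fail.

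## 1. Introduction

When some classes are rare, accuracy says little about the quality of a classifier. Retrieval, diagnosis and segmentation systems are therefore evaluated with nonlinear functions of the confusion matrix. These metrics are *non-decomposable*: the cost of one error depends on the classifier's behavior on the whole population.

For decomposable losses, the standard method is to minimize the average of a consistent convex surrogate loss. Non-decomposable metrics have required other methods. One can estimate class probabilities and then tune a threshold (Koyejo et al., 2014; Narasimhan et al., 2014; Kotłowski and Dembczyński, 2017). One can also search over cost-sensitive problems (Parambath et al., 2014; Narasimhan et al., 2015b; Mao et al., 2025). Among methods with a single objective, the structured hinge loss of Joachims (2005) is convex but has no consistency guarantee. The calibrated surrogate of Bao and Sugiyama (2020) is a quasi-concave ratio of expectations and applies to two classes.

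The obstacle is that the optimal threshold depends on the distribution, so the conditional law at an input does not determine the optimal prediction there. A loss may, however, have a few trainable parameters that all inputs share. To our knowledge, the following question has remained open, even for the binary F-measure. Which metrics can be optimized by minimizing the expectation of one convex loss, jointly over the scores and finitely many shared parameters?

Our starting point is the approach of Cortes et al. (2026) to deferral with imbalanced experts. They express their target through rewards on input-expert pairs, and divide a total margin among the experts according to a generalization bound and cross-validation. We use the same two ingredients, but make the division of the margin a variable of the convex problem. We design the loss so that its optimality condition in this variable is the equation that defines the optimal value of the metric.

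**Our contributions.** In Section 3, we reformulate a metric as a monotone path of reward matrices. In Section 4, we derive convex losses with learned margins and prove their consistency. We give excess error bounds for the F-measure and for all linear-fractional metrics, and obtain a one-pass algorithm with no threshold search. In Section 5, we answer the question above for all regular metrics and any number of classes: a consistent convex loss exists exactly when the metric is quasi-linear. We then apply this analysis to the standard metrics. Appendix A discusses related work and the origin of our tools.

## 2. Preliminaries

Let $\mathcal X$ be an infinite input space with measurable singletons, and let $\mathcal Y=[p]$ with $p\ge2$. We write $\Delta$ for the probability simplex in $\mathbb R^p$, $e_k$ for its vertices, and $t_+=\max(t,0)$. For a matrix $A$, $A_k$ is its $k$th column.

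Fix a class prior $\pi\in\Delta$ with positive entries. For a distribution $\mathcal D$ over $\mathcal X\times\mathcal Y$ with this prior, let $\eta(x)\in\Delta$ be the conditional law of the label. A possibly randomized classifier $h\colon\mathcal X\to\Delta$ has *confusion matrix*
$$C(h)=\mathbb E[\eta(x)h(x)^\top]\ \in\ \mathcal C=\{C\ge0: C\mathbf 1=\pi\}.$$
Rows correspond to labels and columns to predictions. We denote by $\mathcal C^\circ$ the set of matrices in $\mathcal C$ with positive entries, and by $\Pi=\operatorname{diag}(\pi)$ the matrix of a perfect classifier. Derivatives are taken along $\mathcal T=\{\xi:\xi\mathbf 1=0\}$.

A *metric* is a continuous function $\mathsf U\colon\mathcal C\to\mathbb R$, to be maximized. We write $\mathsf U(h)=\mathsf U(C(h))$ and $\mathsf U^*=\sup_h\mathsf U(h)$. The metric is *quasi-linear* if it is monotone along every segment in $\mathcal C$.

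A *surrogate* consists of a loss $\ell\colon\mathcal V\times\Theta\times\mathcal Y\to\mathbb R$, bounded below, and a decoder $\operatorname{dec}\colon\mathcal V\times\Theta\to\Delta$. A hypothesis consists of a measurable scoring function $f\colon\mathcal X\to\mathcal V$ and a *shared parameter* $\theta\in\Theta$. Its classifier and its surrogate error are
$$h_{f,\theta}(x)=\operatorname{dec}(f(x),\theta),\qquad \mathcal E_\ell(f,\theta)=\mathbb E[\ell(f(x),\theta,y)].$$
Let $\mathcal E_\ell^*$ be the infimum of this error over all hypotheses. A sequence of hypotheses is *minimizing* if its error tends to $\mathcal E^*_\ell$.

The surrogate is *Bayes-consistent* for $\mathsf U$ if $\mathsf U(h_{f_n,\theta_n})\to\mathsf U^*$ for every distribution with prior $\pi$ and every minimizing sequence. It is *convex with $d$ shared parameters* if $\mathcal V$ is a convex subset of a Euclidean space, $\Theta\subseteq\mathbb R^d$ is convex, and each $\ell(\cdot,\cdot,y)$ is jointly convex.

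We allow the surrogate to depend on $\pi$, which strengthens the negative results. Our losses for linear-fractional metrics do not use $\pi$.

## 3. Reward Reformulation

In this section, we replace a metric by a family of cost-sensitive problems.

A *reward path* for $\mathsf U$ consists of matrices $R^\rho\in\mathbb R^{p\times p}$ and levels $\tau(\rho)$, for $\rho\in[0,1]$, with the following properties:

- Each entry of $R^\rho$ is continuous and non-increasing in $\rho$.
- The function $\tau$ is continuous and strictly increasing, with $\tau(0)\le\mathsf U(\pi\mathbf 1^\top/p)$ and $\tau(1)\ge\max_{\mathcal C}\mathsf U$.
- For all $\rho$ and all $C\in\mathcal C$, with the convention $\operatorname{sign}(0)=0$,
$$\operatorname{sign}\langle R^\rho,C\rangle=\operatorname{sign}\big(\mathsf U(C)-\tau(\rho)\big).\tag{1}$$

Uniform guessing has confusion matrix $\pi\mathbf 1^\top/p$. Every distribution therefore has a unique $\rho^*\in[0,1]$ with $\tau(\rho^*)=\mathsf U^*$.

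The main examples are the *linear-fractional* metrics, which we normalize as
$$\mathsf U(C)=\frac{\langle A,C\rangle}{\langle B,C\rangle},\qquad 0\le A_{yk}\le B_{yk}\le1,\qquad b=\min_{C\in\mathcal C}\langle B,C\rangle>0 .\tag{2}$$
They have the reward path $R^\rho=A-\rho B$ with $\tau(\rho)=\rho$. They include the $F_\beta$-measure, the Jaccard index, and the multi-class micro F-measure with a background class.

At level $\rho$, the pair $(x,k)$ earns the expected reward $\langle R^\rho_k,\eta(x)\rangle$. Define
$$M(\rho,q)=\max_{k\in[p]}\langle R^\rho_k,q\rangle,\qquad g(\rho)=\mathbb E[M(\rho,\eta(x))].$$
The next lemma is the argument of Dinkelbach (1967), stated for reward paths.

**Lemma 3.1.** *We have $g(\rho)=\max_h\langle R^\rho,C(h)\rangle$. The function $g$ is continuous and non-increasing, and $\operatorname{sign}g(\rho)=\operatorname{sign}(\rho^*-\rho)$.*

The proof is given in Appendix B. It follows that $\rho^*$ is the unique minimizer of the convex function $\rho\mapsto-\int_0^\rho g$. This function involves the unknown $\eta$ nonlinearly, so it cannot serve directly as a training objective. We will obtain it, up to a constant, by minimizing a jointly convex loss over the scores.

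## 4. Convex Surrogates with Learned Margins

We first treat the F-measure, where the loss has a closed form and the decoder is the sign of the score. We then turn to arbitrary reward paths and derive an algorithm.

### 4.1. The F-Measure

In this subsection, the labels are $\pm1$. We identify $\eta(x)$ and $h(x)$ with the probabilities they give to $+1$, and set $\pi_+=\mathbb E[\eta]$. For $\beta>0$,
$$F_\beta(h)=\frac{(1+\beta^2)\,\mathbb E[\eta h]}{\beta^2\pi_++\mathbb E[h]}.$$

**A. Loss function.** Imbalanced margin losses have the form $\Psi(yf(x)/\rho_y)$, with a fixed total margin $\rho_++\rho_-$ (Cortes et al., 2025a; 2026). Unequal margins move the decision threshold (see also Scott, 2012). For the logistic function $\Psi$, differentiating at zero shows that the optimal score is positive exactly when $\eta(x)>\rho_+/(\rho_++\rho_-)$. The consistency bound stated in Section 5.2 of Cortes et al. (2026) thus cannot hold for arbitrary unequal margins, and we do not use it. For the F-measure, a movable threshold is what we need.

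Take $\Psi(t)=(1-t)^2$ and multiply the loss by $\rho_y^2$. The result, $(\rho_y-yv)^2$, is convex in the score $v$ and the margin together. With $\rho_-=\rho$ and $\rho_+=1-\rho$, we define
$$\ell_\beta(v,\rho,y)=(\rho_y-yv)^2+v_+^2+\frac{\beta^2}{2}\rho^2\,1_{y=+1},\qquad v\in\mathbb R,\ \rho\in[0,1].\tag{3}$$
We predict $+1$ when $v>0$. Each of the three terms is jointly convex.

**Intuitive interpretation.** The first term places the threshold at $\eta(x)=\rho$. The second charges for positive scores, which pushes the threshold up. The third pushes it down. The two effects balance at the optimal threshold $F_\beta^*/(1+\beta^2)$.

**B. Excess error bound.** The following result quantifies this.

**Theorem 4.1 (Bound for the F-measure).** *For every distribution with $\pi_+>0$ and every $(f,\rho)$,*
$$F_\beta^*-F_\beta(1_{f>0})\le\frac{2(1+\beta^2)^{3/2}}{\beta^2}\left(\frac{\mathcal E_{\ell_\beta}(f,\rho)-\mathcal E^*_{\ell_\beta}}{\pi_+F_\beta^*}\right)^{1/2}.$$

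The proof is given in Appendix C. The corresponding bound for threshold tuning (Kotłowski and Dembczyński, 2017) has a constant of order $1/\pi_+$. Since $F^*_\beta\ge\pi_+$, our constant is never of larger order. It is of order $1/\sqrt{\pi_+}$ when $F_\beta^*$ is bounded away from zero.

The shared parameter cannot be removed. Take three inputs with $\eta=0$, $0.4$ and $1$, all of positive mass, and let $\pi_+=0.4$. The $F_1$-optimal prediction at the middle input is $+1$ when its mass is close to one, and $-1$ when its mass is close to zero. A loss with no shared parameter has the same minimizing sequences in both cases.

### 4.2. General Metrics

Given a reward path, define for $v\in\mathbb R^p$, $\rho\in[0,1]$ and $q\in\Delta$:
$$
\begin{aligned}
G(\rho,q)&=-\tfrac12\|q\|_2^2-\int_0^\rho M(s,q)\,ds,\\
\ell_R(v,\rho,y)&=\max_{q\in\Delta}\big\{\langle v,q\rangle+G(\rho,q)\big\}-v_y .
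\end{aligned}\tag{4}
$$
The maximization is strongly concave, so it has a unique solution $\hat q(v,\rho)$. The decoder predicts the largest index $k$ that maximizes $\langle R_k^\rho,\hat q(v,\rho)\rangle$.

This is again a loss with class-dependent margins. Suppose that $R^s_{yy}>R^s_{yk}$ for all $k\ne y$ and almost all $s$. Then $\ell_R(\cdot,\rho,y)$ attains its minimum exactly when
$$v_y-v_k\ \ge\ 1+\int_0^\rho\big(R^s_{yy}-R^s_{ky}\big)\,ds\qquad\text{for all }k\neq y.\tag{5}$$
The single parameter $\rho$ thus sets all the pairwise margins.

**Theorem 4.2 (Consistency for reward paths).** *For any reward path of $\mathsf U$, the surrogate $\ell_R$ is convex with one shared parameter and is Bayes-consistent for $\mathsf U$.*

*For a linear-fractional metric (2), take $R^\rho=A-\rho B$ and let $\kappa=\max_{\rho,k,k'}\|R_k^\rho-R^\rho_{k'}\|_2\le2\sqrt p$. Then, for every $(f,\rho)$,*
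$$\mathsf U^*-\mathsf U(h_{f,\rho})\le\frac{\sqrt{2(1+\kappa^2)}}{b}\,\big(\mathcal E_{\ell_R}(f,\rho)-\mathcal E^*_{\ell_R}\big)^{1/2}.$$

The theorem and (5) are proved in Appendix D.

### 4.3. Algorithm

Consider a linear-fractional metric and a feature map $\Phi$ into a Hilbert space, with $\|\Phi(x)\|\le1$. Use scores $f(x)=W\Phi(x)$, where $W$ has Frobenius norm at most $\Lambda$. Start from $(W,\rho)=(0,0)$. For each of $m$ independent examples $(x,y)$, compute $\hat q=\hat q(W\Phi(x),\rho)$ and update
$$W\leftarrow W-\lambda(\hat q-e_y)\Phi(x)^\top,\qquad \rho\leftarrow\rho+\lambda M(\rho,\hat q),$$
with step size $\lambda=\sqrt{(1+\Lambda^2)/(3m)}$. Project onto $\{\|W\|\le\Lambda\}\times[0,1]$ after each step, and decode the average of the iterates. We call this algorithm **CALM (*Convex Algorithm with Learned Margins*)**.

**Corollary 4.3.** *Let $\mathcal A_\Lambda=\inf_{\|W\|\le\Lambda,\,\rho}\mathcal E_{\ell_R}(W\Phi,\rho)-\mathcal E^*_{\ell_R}$. The classifier $\hat h$ returned by CALM satisfies*
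$$\mathbb E\big[\mathsf U^*-\mathsf U(\hat h)\big]\le\frac{\sqrt{2(1+\kappa^2)}}{b}\left(\mathcal A_\Lambda+\sqrt{\frac{3(1+\Lambda^2)}{m}}\right)^{1/2}.$$

## 5. Characterization of Metrics with Convex Surrogates

In this section, we show that more parameters or a more elaborate decoder do not enlarge the family of regular metrics that can be handled. We first derive local necessary conditions, then prove the characterization, and finally apply both to standard metrics.

### 5.1. Necessary Conditions

We call a metric *admissible* if it satisfies three conditions.

1. Its unique maximizer is $\Pi$.
2. Near $\Pi$, it is the restriction of a twice continuously differentiable function on the affine hull of $\mathcal C$.
3. The marginal costs $c_{yk}=-d\mathsf U(\Pi)[e_y(e_k-e_y)^\top]$ are positive for $k\ne y$, and for distinct $j,k,k'$,
$$\frac{c_{kj}}{c_{kk'}}+\frac{c_{k'j}}{c_{k'k}}>1 .$$

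The last inequality says that, under these costs, a third class is never an optimal prediction when only two labels are possible. It is vacuous for $p=2$. For symmetric costs, it is the strict triangle inequality.

Let $\Gamma(C)$ be the gradient of $\mathsf U$ at $C$. A *tie direction* at $C$ is a matrix $q(e_k-e_{k'})^\top$, where $k\ne k'$ and $q\in\Delta$ has positive entries, such that
$$\langle\Gamma_k(C),q\rangle=\langle\Gamma_{k'}(C),q\rangle>\langle\Gamma_j(C),q\rangle\qquad\text{for all }j\notin\{k,k'\}.$$
It describes the effect of switching the prediction at an input on the decision boundary.

**Theorem 5.1 (Curvature obstructions).** *Let $\mathsf U$ be admissible. There is an open neighborhood $\mathcal N$ of $\Pi$ such that the following hold at every $C_0\in\mathcal N\cap\mathcal C^\circ$.*

*(a) If some surrogate, convex or not, is Bayes-consistent for $\mathsf U$, then $d^2\mathsf U(C_0)[\xi,\xi]\ge0$ for every tie direction $\xi$ at $C_0$.*

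*(b) If some convex surrogate is Bayes-consistent for $\mathsf U$, then $d^2\mathsf U(C_0)[\xi,\xi]=0$ for every $\xi\in\mathcal T$ with $d\mathsf U(C_0)[\xi]=0$.*

The proof is given in Appendix E. The two signs of curvature fail for different reasons. Under negative curvature, the metric requires different predictions on two nearly identical inputs, while a per-example loss pays almost nothing for treating them alike. Under positive curvature, the optimal classifier depends on the mass at every distance from the decision boundary, and finitely many convex parameters cannot track all these scales.

### 5.2. Characterization

We call an admissible metric *regular* if it is real analytic on $\mathcal C^\circ$ and has no critical point there.

**Theorem 5.2 (Characterization).** *For any $p\ge2$ and any regular metric $\mathsf U$, the following are equivalent.*

*(i) Some convex surrogate with finitely many shared parameters is Bayes-consistent for $\mathsf U$.*

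*(ii) Some convex surrogate with one shared parameter is Bayes-consistent for $\mathsf U$.*

*(iii) $\mathsf U$ has a reward path.*

*(iv) $\mathsf U$ is quasi-linear.*

The proof is given in Appendix F. Thus, whenever any convex surrogate is consistent for a regular metric, a learned-margin loss of the form (4) is consistent too.

### 5.3. Application to Standard Metrics

Let $\hat\pi=C^\top\mathbf 1$ be the law of the prediction, $r_k=C_{kk}/\pi_k$ the recall of class $k$, and $S=1-\|\pi\|_2^2$. The H-mean and the Matthews correlation are set to zero where their formulas are undefined.

**Corollary 5.3.** *The following holds for every positive prior and, for the multi-class metrics, every $p\ge2$.*

| Metric | Definition | Bayes-consistent surrogate |
|---|---|---|
| $F_\beta$, Jaccard, micro F-measure | of the form (2) | convex, independent of $\pi$ |
| Cohen's kappa | $\dfrac{\operatorname{tr}C-\langle\pi,\hat\pi\rangle}{1-\langle\pi,\hat\pi\rangle}$ | convex |
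| Macro F-measure | $\dfrac1p\sum_k\dfrac{2C_{kk}}{\pi_k+\hat\pi_k}$ | no convex one |
| Mean intersection over union | $\dfrac1p\sum_k\dfrac{C_{kk}}{\pi_k+\hat\pi_k-C_{kk}}$ | no convex one |
| Matthews correlation | $\dfrac{\operatorname{tr}C-\langle\pi,\hat\pi\rangle}{\sqrt{S(1-\langle\hat\pi,\hat\pi\rangle)}}$ | no convex one |
| G-mean | $(\prod_kr_k)^{1/p}$ | none, convex or not |
| H-mean | $p/\sum_kr_k^{-1}$ | none, convex or not |

The calculations are given in Appendix G.

## 6. Conclusion

We showed that class-dependent margins can be learned inside a convex loss, and that this gives consistent surrogates for the F-measure and all linear-fractional metrics. Among regular metrics, consistent convex surrogates exist exactly for the quasi-linear ones.

The negative results concern the minimization of per-example losses, and they require consistency for all distributions, including those with mass on the decision boundary. They do not rule out saddle-point objectives, losses that couple several examples, or consistency under density assumptions. Our results are theoretical, and an empirical study of CALM remains to be done.

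## A. Related Work

**Non-decomposable metrics.** Zhao et al. (2013) identified the optimal threshold for the F-measure, and Koyejo et al. (2014) extended the result to binary linear-fractional metrics. Narasimhan et al. (2015a;b) gave primal-dual and Frank–Wolfe methods for concave metrics, and alternating and bisection methods for linear-fractional ones. Mao et al. (2025) proved hypothesis-dependent consistency bounds for cost-sensitive surrogates whose cost parameter is found by an outer search.

Two works are closest to our positive results. Bao and Sugiyama (2020) seek a single calibrated objective and obtain a quasi-concave one. Liu et al. (2018) observe that the optimal $F_1$ threshold minimizes $\frac12\mathbb E(\eta-\rho)_+^2+\frac12\pi_+\rho^2$, and minimize this function using a separately trained estimate of $\eta$. That function is theirs. What Section 4.1 adds is an observable, jointly convex loss whose partial minimum it is.

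**Class-dependent margins.** Uneven margins go back at least to Li et al. (2002). Cao et al. (2019) and Cortes et al. (2025a; 2026) choose them from generalization bounds, and Cortes et al. (2025b) use them for the balanced loss. Scott (2012) studies their calibration for fixed costs. In these works, the margins are hyperparameters and the target is decomposable.

**Construction and limits of convex losses.** For fixed $\rho$, the loss (4) is a Fenchel–Young loss (Blondel et al., 2020), up to a term that does not depend on the score. At $\rho=0$, it is the sparsemax loss of Martins and Astudillo (2016), up to a constant. Cao et al. (2025) add the Bayes risk of one fixed target loss to the entropy. We integrate the Bayes risks along a path and learn the endpoint.

Integrating a function that changes sign at the target is standard in property elicitation (Lambert et al., 2008). The rescaling in Appendix F follows an idea of Finocchiaro and Frongillo (2018). Lemma E.3 adapts to shared parameters the subgradient arguments of Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021).

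## B. Reward Reformulation: Proof of Lemma 3.1

We have $\langle R^\rho,C(h)\rangle=\mathbb E\sum_kh_k(x)\langle R_k^\rho,\eta(x)\rangle$. Maximizing at each $x$ gives the formula for $g$ and shows that the maximum is attained. Continuity and monotonicity are inherited from $R^\rho$.

If $\rho<\rho^*$, some $h$ has $\mathsf U(h)>\tau(\rho)$, so $g(\rho)>0$ by (1). Applying (1) to a maximizing classifier gives $g(\rho)<0$ for $\rho>\rho^*$, and $g(\rho^*)\le0$. Finally, by compactness there are classifiers $h_n$ with $C(h_n)\to C$ and $\mathsf U(C)=\mathsf U^*$. Hence $g(\rho^*)\ge\langle R^{\rho^*},C\rangle=0$. ∎

## C. The F-Measure: Proof of Theorem 4.1

**The optimal threshold.** Set
$$a=\beta^2\pi_+,\qquad N(h)=a+\mathbb E[h],\qquad t(h)=\frac{\mathbb E[\eta h]}{N(h)}=\frac{F_\beta(h)}{1+\beta^2}.$$
For every $h$ and $\rho$,
$$\mathbb E[(\eta-\rho)h]-a\rho=(t(h)-\rho)N(h).\tag{6}$$
In this proof, let $g(\rho)=\mathbb E(\eta-\rho)_+-a\rho$, which is the maximum of (6) over $h$. It is continuous and strictly decreasing, with $g(0)>0>g(1)$. Let $\rho^*$ be its root.

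By (6), $t(h)\le\rho^*$ for all $h$, with equality for $h^*=1_{\eta>\rho^*}$. Thus $F_\beta^*=(1+\beta^2)\rho^*$, and $N^*=N(h^*)$ satisfies
$$a\le N^*\le\pi_+/\rho^*.\tag{7}$$

**Decomposition of the excess error.** Let $z=\eta(x)-\rho$. The conditional expectation of (3) is
$$(v-z)^2+v_+^2+\tfrac{\beta^2}2\rho^2\eta(x)+\eta(x)(1-\eta(x)).$$
The function $\phi(v,z)=(v-z)^2+v_+^2-\frac12z_+^2$ is non-negative. It vanishes at $v=z$ when $z\le0$, and at $v=z/2$ when $z>0$. The function $J(\rho)=\frac12\mathbb E(\eta-\rho)_+^2+\frac a2\rho^2$ has derivative $-g$. The excess error is therefore $\epsilon=\epsilon_1+\epsilon_2$, where
$$\epsilon_1=\mathbb E[\phi(f(x),z)],\qquad\epsilon_2=J(\rho)-J(\rho^*).$$

**Error due to the scores.** Let $h=1_{f>0}$, $N=N(h)$ and $t=t(h)$. Define
$$h'=1_{\eta>\max(\rho,\rho^*)},\qquad r=\mathbb E[z(h'-h)].$$
If $z(h'-h)>0$, then either $f\le0<z$ or $z<0<f$. In both cases $z^2\le2\phi(f,z)$. Moreover,
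$$\mathbb P(h\ne h')\le\mathbb E[h]+\mathbb E[h^*]\le NN^*/a .$$
The Cauchy–Schwarz inequality and $N\ge a$ give $r/N\le\sqrt{2N^*\epsilon_1}/a$.

**Error due to the margin.** Suppose first that $\rho\le\rho^*$. Then $h'=h^*$, and (6) gives
$$r=(\rho^*-\rho)N^*+(\rho-t)N\ge(\rho-t)N.$$
Since $J$ is $a$-strongly convex, $\rho^*-\rho\le\sqrt{2\epsilon_2/a}\le\sqrt{2N^*\epsilon_2}/a$.

Suppose next that $\rho>\rho^*$. Then (6) gives $r=g(\rho)+(\rho-t)N$, so
$$\rho^*-t\le\rho-t=\frac{r+|g(\rho)|}{N}.$$
On $[\rho^*,1]$, the function $g$ is $N^*$-Lipschitz and vanishes at $\rho^*$. Hence $\epsilon_2=\int_{\rho^*}^\rho|g|\ge g(\rho)^2/(2N^*)$.

In both cases,
$$\rho^*-t\le\frac{\sqrt{2N^*}}a\big(\sqrt{\epsilon_1}+\sqrt{\epsilon_2}\big)\le\frac{2\sqrt{N^*\epsilon}}a .$$
Multiplying by $1+\beta^2$ and using (7) gives the bound. ∎

## D. General Metrics: Proofs of Theorem 4.2 and Corollary 4.3

**Convexity.** For fixed $q$, the function $M(\cdot,q)$ is non-increasing, so $G(\cdot,q)$ is convex. Thus $\ell_R(\cdot,\cdot,y)$ is a maximum of jointly convex functions. Taking $q=e_y$ gives $\ell_R\ge G(\rho,e_y)$, so the loss is bounded below.

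Equality holds in this lower bound exactly when $\hat q=e_y$. Under the assumption preceding (5), $G(\rho,\cdot)$ has gradient $-e_y-\int_0^\rho R_y^s\,ds$ at $e_y$. The first-order condition for $\hat q=e_y$ is then (5).

**Decomposition of the excess error.** Each $M(s,\cdot)$ is convex, so $G(\rho,\cdot)$ is $1$-strongly concave. Comparing the maximizer $\hat q$ with $\eta=\eta(x)$ gives
$$\mathbb E_{y|x}[\ell_R(v,\rho,y)]=\langle v,\hat q-\eta\rangle+G(\rho,\hat q)\ge G(\rho,\eta)+\tfrac12\|\hat q-\eta\|_2^2 .$$
Let $k(s,\eta)$ be the largest index attaining $M(s,\eta)$, and set $v=\eta+\int_0^\rho R^s_{k(s,\eta)}\,ds$. This choice is measurable in $x$. Since $-v$ is a supergradient of $G(\rho,\cdot)$ at $\eta$, it gives $\hat q=\eta$.

The minimum of the surrogate error over $f$ is therefore
$$J(\rho)=\mathbb E[G(\rho,\eta)]=J(0)-\int_0^\rho g .$$
By Lemma 3.1, $\rho^*$ is the unique minimizer of $J$. The excess error of $(f,\rho)$ is at least $\epsilon_1+\epsilon_2$, where
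$$\epsilon_1=\tfrac12\mathbb E\|\hat q(f(x),\rho)-\eta(x)\|_2^2,\qquad\epsilon_2=J(\rho)-J(\rho^*).$$

Let $h=h_{f,\rho}$. At an input $x$, let $\hat k$ be its prediction and let $k=k(\rho,\eta)$. By the definition of the decoder,
$$\langle R_k^\rho-R^\rho_{\hat k},\eta\rangle\le\langle R_k^\rho-R^\rho_{\hat k},\eta-\hat q\rangle\le\kappa\|\eta-\hat q\|_2 ,$$
where $\kappa$, defined as in the theorem, is finite for any reward path. Taking expectations gives
$$0\le r:=g(\rho)-\langle R^\rho,C(h)\rangle\le\kappa\sqrt{2\epsilon_1}.\tag{8}$$

**Consistency.** Along a minimizing sequence, $\epsilon_1\to0$ and $\rho_n\to\rho^*$. By (8), $\langle R^{\rho_n},C(h_n)\rangle\to g(\rho^*)=0$. Every limit point $C$ of $C(h_n)$ thus satisfies $\langle R^{\rho^*},C\rangle=0$, and (1) gives $\mathsf U(C)=\mathsf U^*$. Since $\mathcal C$ is compact, $\mathsf U(h_n)\to\mathsf U^*$.

**Linear-fractional metrics.** Here $\rho^*=\mathsf U^*$, and $g$ is a maximum of affine functions with slopes in $[-1,-b]$. Hence
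$$\epsilon_2\ge\tfrac b2(\rho-\rho^*)^2\qquad\text{and}\qquad\epsilon_2\ge\tfrac12g(\rho)^2.$$
By the definition of $r$, we have $(\rho-\mathsf U(h))\langle B,C(h)\rangle=r-g(\rho)$.

If $\rho\le\rho^*$, then $g(\rho)\ge0$ and $\mathsf U^*-\mathsf U(h)\le\rho^*-\rho+r/b$. If $\rho>\rho^*$, then $\mathsf U^*-\mathsf U(h)\le(r+|g(\rho)|)/b$. Since $b\le1$, both bounds are at most $(\kappa\sqrt{2\epsilon_1}+\sqrt{2\epsilon_2})/b$. The Cauchy–Schwarz inequality completes the proof of Theorem 4.2. ∎

**Proof of Corollary 4.3.** We use the standard guarantee for projected stochastic subgradient descent on a convex objective (Shalev-Shwartz and Ben-David, 2014, Theorem 14.8 and Section 14.4.1). If the stochastic subgradients have norm at most $L$, and the domain lies within distance $D$ of the starting point, then $m$ steps of size $D/(L\sqrt m)$ give an averaged iterate with expected suboptimality at most $DL/\sqrt m$.

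A subgradient of the loss in $(W,\rho)$ is $\big((\hat q-e_y)\Phi(x)^\top,-M(\rho,\hat q)\big)$. Its squared norm is at most $3$. Take $L=\sqrt3$ and $D=\sqrt{1+\Lambda^2}$, then apply Theorem 4.2 and Jensen's inequality. ∎

## E. Curvature Obstructions: Proof of Theorem 5.1

### E.1. The neighborhood and the test distributions

For $q\in\mathbb R^p$, we have $d\mathsf U(C)[q(e_k-e_j)^\top]=\langle\Gamma_k(C)-\Gamma_j(C),q\rangle$. The marginal costs are positive, so there are $\gamma,\sigma>0$ and a neighborhood $\mathcal N_1$ of $\Pi$, on which $\mathsf U$ is twice continuously differentiable, such that
$$\langle\Gamma_k(C)-\Gamma_j(C),q\rangle\ge\gamma\qquad\text{for }C\in\mathcal N_1,\ j\ne k,\ \|q-e_k\|_1\le\sigma .\tag{9}$$
In particular, for $\zeta=e_k-e_j$ and $C\in\mathcal N_1$,
$$d\mathsf U(C)[\zeta\zeta^\top]\ge2\gamma .\tag{10}$$

Choose an open neighborhood $\mathcal N\subseteq\mathcal N_1$ of $\Pi$ so small that every $C_0\in\mathcal N\cap\mathcal C$ has three properties:

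- Every $C\in\mathcal C$ with $\mathsf U(C)\ge\mathsf U(C_0)$ lies in $\mathcal N_1$.
- For each $k$, the normalized $k$th column of $C_0$ is within $\sigma/2$ of $e_k$ in $\ell_1$-norm.
- Every pair $k\ne k'$ has a tie direction at $C_0$.

The first can be arranged because $\Pi$ is the unique maximizer on the compact set $\mathcal C$, and the second by continuity.

For the third, take $q\in\Delta$ proportional to $c_{k'k}e_k+c_{kk'}e_{k'}$. At $\Pi$, the classes $k$ and $k'$ tie at $q$, and by admissibility both are strictly better than all other classes. Choose two positive vectors of $\Delta$ near $q$, one on each side of the tie, at which $k$ and $k'$ still beat all other classes. These strict inequalities persist for $C_0$ near $\Pi$. The segment between the two vectors then contains a tie.

Fix $C_0\in\mathcal N\cap\mathcal C^\circ$ for the rest of this appendix, and write $\Gamma=\Gamma(C_0)$.

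**Lemma E.1.** *The tie directions at $C_0$ span $\mathcal K=\{\xi\in\mathcal T:d\mathsf U(C_0)[\xi]=0\}$.*

*Proof.* They belong to $\mathcal K$. Let $A$ be a matrix orthogonal to all of them. The positive multiples of the vectors at which $k$ and $k'$ tie form a non-empty open subset of the hyperplane $(\Gamma_k-\Gamma_{k'})^\perp$. Hence $A_k-A_{k'}=a_{kk'}(\Gamma_k-\Gamma_{k'})$ for some scalar $a_{kk'}$.

By (9), $\Gamma_k$ is the only column with the largest $k$th coordinate, so no three columns are collinear. Summing the identities around a triangle shows that its three scalars are equal. All the scalars therefore have a common value $a$, which is immediate when $p=2$.

The matrix $A-a\Gamma$ has identical columns, so it is orthogonal to $\mathcal T$. Thus $A$ is orthogonal to $\mathcal K$. ∎

We describe a finitely supported distribution by the vectors $P_x=(\mathcal D(x,y))_{y\in[p]}$. A *test distribution* has finitely many *probes* $x$, each with a positive vector $P_x$ and an assigned class $k(x)$. It also has $p$ *anchors* $x_1,\dots,x_p$, with
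$$k(x_k)=k,\qquad P_{x_k}=C_0e_k-\sum_{\text{probes }x:\ k(x)=k}P_x .$$
We always take the total mass of the probes so small that each $P_{x_k}$ is positive and, once normalized, lies within $\sigma$ of $e_k$. The classifier $h_0(x)=e_{k(x)}$ has confusion matrix $C_0$, so the prior is $\pi$.

We identify classifiers that agree on the support. They then form a compact set, and an optimal one exists.

**Lemma E.2.** *Every optimal classifier for a test distribution agrees with $h_0$ on the anchors.*

*Proof.* An optimal $h$ has $\mathsf U(h)\ge\mathsf U(C_0)$, so $C(h)\in\mathcal N_1$. If $h(x_k)$ gave positive probability to some $j\ne k$, moving a little of it to $k$ would increase $\mathsf U$, by (9). ∎

We will also use the following consequence of compactness. If $h_0$ is the unique optimal classifier and the surrogate is consistent, then the classifiers of any minimizing sequence converge to $h_0$.

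### E.2. Proof of part (a)

Let $\xi=q\zeta^\top$, with $\zeta=e_k-e_{k'}$, be a tie direction, and suppose that $d^2\mathsf U(C_0)[\xi,\xi]<0$. For small $w>0$,
$$\mathsf U(C_0+s\xi)<\mathsf U(C_0)\qquad\text{whenever }0<|s|\le w.\tag{11}$$
For $\delta\ge0$, let $\mathcal D_\delta$ be the test distribution with two probes:
$$P_{x_+}=w(q+\delta\zeta),\quad k(x_+)=k;\qquad P_{x_-}=w(q-\delta\zeta),\quad k(x_-)=k'.$$

Let $\mathcal B$ be the entrywise $\ell_1$-ball of radius $4w$ around $C_0$ in the affine hull of $\mathcal C$. Fix $w$ so small that (11) holds, that $\mathcal B\subseteq\mathcal N_1\cap\mathcal C^\circ$, and that
$$\langle\Gamma_k(C)-\Gamma_j(C),q\pm\delta\zeta\rangle>0$$
for all $C\in\mathcal B$, all $j\notin\{k,k'\}$ and all small $\delta$.

**For small $\delta>0$, $h_0$ is the unique optimum.** Let $h$ be optimal. By Lemma E.2, $C(h)\in\mathcal B$. The last inequality then shows that $h$ uses only $k$ and $k'$ on the probes. Let $s_+,s_-\in[0,w]$ be the masses that it moves away from the assigned classes. Then
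$$C(h)=C_0+(s_--s_+)\xi-\delta(s_++s_-)\zeta\zeta^\top .$$
If $s_++s_->0$, then (10) and (11) give
$$\mathsf U(h)<\mathsf U\big(C_0+(s_--s_+)\xi\big)\le\mathsf U(C_0),$$
which contradicts optimality. Hence $h=h_0$.

**A minimizing sequence for $\mathcal D_0$ that is not optimal.** By adding a constant, assume that $\ell\ge0$. For each small $\delta>0$, consistency gives a hypothesis $(f_\delta,\theta_\delta)$ with excess error at most $\delta$ under $\mathcal D_\delta$, whose classifier is within $\delta$ of $h_0$.

All the ratios $\mathcal D_\delta(x,y)/\mathcal D_0(x,y)$ tend to one as $\delta\to0$. Since $\ell\ge0$, the surrogate errors under the two distributions agree up to a factor $1+o(1)$, uniformly over hypotheses. Thus $(f_\delta,\theta_\delta)$ is minimizing for $\mathcal D_0$.

Under $\mathcal D_0$, we have $P_{x_+}=P_{x_-}$. Of the two scores $f_\delta(x_+)$ and $f_\delta(x_-)$, take one with the smaller conditional loss and assign it to both probes. This does not increase the error, so the modified sequence is still minimizing.

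Along a subsequence, its confusion matrices converge to $C_0+w\xi$ or to $C_0-w\xi$. By (11), both are suboptimal. This contradicts consistency. ∎

### E.3. Proof of part (b)

**Lemma E.3 (Reweighting).** *Consider a convex surrogate with $d$ shared parameters and a finitely supported distribution $(P_x)$. There are vectors $\mu_x\in\mathbb R^d$ with $\sum_x\mu_x=0$ and the following property. If $(\omega_xP_x)$ is a distribution with $\omega_x\ge0$ and $\sum_x\omega_x\mu_x=0$, then every minimizing sequence for $(P_x)$ is also minimizing for $(\omega_xP_x)$.*

*Proof.* Let $G_x(\theta)=\inf_v\sum_yP_x(y)\ell(v,\theta,y)$ on $\Theta$, and $G_x=+\infty$ elsewhere. These are proper convex functions with the same domain.

We use Theorem 16.4 of Rockafellar (1970). If the relative interiors of the domains of finitely many proper convex functions intersect, then the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained. Evaluating at zero gives vectors $\mu_x$ with
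$$\sum_x\mu_x=0,\qquad\sum_xG_x^*(\mu_x)=-\mathcal E_\ell^* .$$
Define
$$\phi_x(v,\theta)=\sum_yP_x(y)\ell(v,\theta,y)-\langle\mu_x,\theta\rangle+G_x^*(\mu_x)\ge0 .$$
The excess error of $(f,\theta)$ is $\sum_x\phi_x(f(x),\theta)$. Each term therefore tends to zero along a minimizing sequence. Under the reweighted distribution, the surrogate error is $\sum_x\omega_x\phi_x(f(x),\theta)$ plus a constant. The same sequence minimizes it. ∎

We now show that $d^2\mathsf U(C_0)$ is negative semi-definite on $\mathcal K$. Suppose instead that $H=d^2\mathsf U(C_0)[\xi,\xi]>0$ for some $\xi\in\mathcal K$.

The negative of a tie direction is a tie direction. By Lemma E.1, after rescaling $\xi$ we can write it as a finite convex combination of tie directions:
$$\xi=\sum_i\lambda_i\,q_i\zeta_i^\top,\qquad\zeta_i=e_{k_i}-e_{k_i'},\qquad\lambda_i>0 .$$
Set $Z=\sum_i\lambda_i\zeta_i\zeta_i^\top$.

**The distribution.** Choose $K>0$ such that, for all $C$ near $C_0$,
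$$\mathsf U(C)\le\mathsf U(C_0)+d\mathsf U(C_0)[C-C_0]+\tfrac K4\|C-C_0\|_1^2 .$$
Let $\alpha=\gamma/(8K)$, and fix an integer
$$n>\frac{4(d+p^2+1)\,d\mathsf U(C_0)[Z]}{\alpha H}.\tag{12}$$
Finally, let $\delta>0$ be sufficiently small in terms of these quantities, and set $\delta_j=2^{-j}\delta$ for $j\in[n]$.

Consider the test distribution with probes $x_{ij}$ given by
$$P_{x_{ij}}=\alpha\delta_j\lambda_i\,(q_i-\delta_j\zeta_i),\qquad k(x_{ij})=k_i' .$$
The probes with index $j$ form *group $j$*, which has mass $\alpha\delta_j$.

**The classifier $h_0$ is the unique optimum.** Let $h$ be optimal. By Lemma E.2, it differs from $h_0$ only on probes. Let $m_j\le\alpha\delta_j$ be the mass of group $j$ that it moves away from the assigned classes. Then $\|C(h)-C_0\|_1\le2\sum_jm_j$.

Moving a unit of mass of $x_{ij}$ to $k_i$ changes the linear term by at most $-2\gamma\delta_j$, by (10). Moving it to a third class changes that term by at most $-\gamma\delta_j$ when $\delta$ is small, since third classes are strictly worse at $q_i$. Also,
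$$\Big(\sum_jm_j\Big)^2\le2\sum_jm_j\sum_{j'\ge j}m_{j'}\le4\alpha\sum_j\delta_jm_j .$$
Therefore
$$\mathsf U(h)-\mathsf U(C_0)\le-\gamma\sum_j\delta_jm_j+K\Big(\sum_jm_j\Big)^2\le-\frac\gamma2\sum_j\delta_jm_j ,$$
and all the $m_j$ vanish.

**Concentrating the mass on few scales.** Take the vectors $\mu_x$ of Lemma E.3 and define
$$z_j=\Big(\sum_i\mu_{x_{ij}},\ \sum_iP_{x_{ij}}e_{k_i'}^\top\Big)\in\mathbb R^{d+p^2}.$$
By Carathéodory's theorem, their average is a convex combination of at most $d+p^2+1$ of them. Thus there are weights $\omega_j\ge0$ and an index $j_0$ with
$$\sum_j\omega_j=n,\qquad\sum_j\omega_jz_j=\sum_jz_j,\qquad\omega_{j_0}\ge\frac n{d+p^2+1}.$$

Multiply the mass of each group $j$ by $\omega_j$, and leave the anchors unchanged. The confusion matrix of $h_0$ remains $C_0$, so the result is a distribution $\mathcal D'$ with prior $\pi$. The condition of Lemma E.3 also holds.

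Take a minimizing sequence for the original distribution. Its classifiers converge to $h_0$, and it is also minimizing for $\mathcal D'$. By consistency, the optimal value under $\mathcal D'$ is $\mathsf U(C_0)$.

**A better classifier.** Under $\mathcal D'$, switch each probe $x_{ij_0}$ from $k_i'$ to $k_i$. The confusion matrix becomes
$$C=C_0+s(\xi-\delta_{j_0}Z),\qquad s=\omega_{j_0}\alpha\delta_{j_0}\le n\alpha\delta .$$
For sufficiently small $\delta$, Taylor's theorem gives
$$
\begin{aligned}
\mathsf U(C)-\mathsf U(C_0)&\ge-s\delta_{j_0}\,d\mathsf U(C_0)[Z]+\frac{Hs^2}4\\
&=s\delta_{j_0}\Big(\frac{\omega_{j_0}\alpha H}4-d\mathsf U(C_0)[Z]\Big).
\end{aligned}
$$
This is positive by (12), a contradiction.

Hence $d^2\mathsf U(C_0)$ is negative semi-definite on $\mathcal K$. By part (a), it vanishes on every tie direction. The vectors on which a semi-definite quadratic form vanishes constitute a subspace. By Lemma E.1, this subspace is all of $\mathcal K$. ∎

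## F. Characterization: Proof of Theorem 5.2

The implication (iii) ⇒ (ii) is Theorem 4.2, and (ii) ⇒ (i) is immediate.

**(i) ⇒ (iv).** For $\xi_1,\xi_2\in\mathcal T$, let
$$\xi(C)=d\mathsf U(C)[\xi_2]\,\xi_1-d\mathsf U(C)[\xi_1]\,\xi_2 .$$
This vector lies in the kernel of $d\mathsf U(C)$. By Theorem 5.1(b), the analytic function $C\mapsto d^2\mathsf U(C)[\xi(C),\xi(C)]$ vanishes on a non-empty open subset of $\mathcal C^\circ$. It therefore vanishes on all of $\mathcal C^\circ$.

Since $d\mathsf U(C)\ne0$, every vector of its kernel equals $\xi(C)$ for some $\xi_1,\xi_2$. By polarization, the Hessian vanishes as a bilinear form on the tangent space of every level set. The unit normal is then locally constant along each level set. Thus, near each of its points, a level set coincides with its tangent hyperplane.

Consider a segment in $\mathcal C^\circ$. If the derivative of $\mathsf U$ along it vanishes at some point, the segment lies in the tangent hyperplane at that point. Then $\mathsf U$ is constant on the segment near that point, and by analyticity on the whole segment. Otherwise, $\mathsf U$ is strictly monotone on the segment. By continuity, monotonicity extends to all segments in $\mathcal C$.

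**(iv) ⇒ (iii).** For $s\in[0,1]$, define
$$C^s=(1-s)\,\pi\mathbf 1^\top/p+s\,\Pi,\qquad\tau(s)=\mathsf U(C^s),\qquad L_s(C)=d\mathsf U(C^s)[C-C^s].$$
The affine function $L_s$ is continuously differentiable in $s$. We denote its derivative in $s$ by $\dot L_s$.

*Step 1: $L_s(C)$ has the sign of $\mathsf U(C)-\tau(s)$ on $\mathcal C$.* For $s=1$, this follows from admissibility, since $L_1(C)=-\sum_{y\ne k}c_{yk}C_{yk}$.

Let $s<1$. If $L_s(C)\ne0$, the claim follows from monotonicity along the segment from $C^s$ to $C$. Since $C^s$ is interior and not critical, $L_s$ takes both signs on $\mathcal C$. Any zero of $L_s$ in $\mathcal C$ is thus a limit of points of either sign, and $\mathsf U=\tau(s)$ there.

In particular, $\tau'(s)=L_s(\Pi)/(1-s)>0$ for $s<1$, so $\tau$ is strictly increasing.

*Step 2: there is a bounded measurable function $\nu$ with $\dot L_s+\nu(s)L_s\le0$ on $\mathcal C$.* It suffices to check the inequality at the vertices of $\mathcal C$.

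At $s=1$, we have $L_1(\Pi)=0$ and $\dot L_1(\Pi)=L_1(C^0)<0$, while $L_1<0$ at all other vertices. A large constant $\nu$ therefore gives strict inequality at every vertex. The same constant works on an interval $[s_1,1]$ with $s_1<1$.

Let $s\le s_1$. If $L_s(C)=0$, Step 1 gives $L_{s'}(C)<0$ for $s'>s$, and hence $\dot L_s(C)\le0$. Define
$$\nu(s)=\min\Big\{-\frac{\dot L_s(E)}{L_s(E)}:\ E\text{ is a vertex with }L_s(E)>0\Big\},$$
and let $E$ attain the minimum. The required inequality then holds at all vertices where $L_s\ge0$.

If $E'$ is a vertex with $L_s(E')<0$, the segment from $E$ to $E'$ contains a zero of $L_s$. The inequality $\dot L_s\le0$ at this zero reads
$$L_s(E)\dot L_s(E')-L_s(E')\dot L_s(E)\le0 .$$
Dividing by $L_s(E)$ gives the required inequality at $E'$.

Finally, $\max_{\mathcal C}L_s$ and $-\min_{\mathcal C}L_s$ are positive and continuous on $[0,s_1]$, hence bounded away from zero. Applying the inequality at points where they are attained shows that $\nu$ is bounded.

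*Step 3: monotone entries.* Matrices in $\mathcal C$ have total mass one. We can therefore write
$$\exp\Big(\int_0^s\nu\Big)L_s(C)=\langle A^s,C\rangle,$$
with $A^s$ Lipschitz in $s$. Let $a_y(s)=\max_k\dot A^s_{yk}$ and $\bar a(s)=\sum_y\pi_ya_y(s)$. By Step 2, for almost every $s$,
$$\bar a(s)=\max_{C\in\mathcal C}\langle\dot A^s,C\rangle\le0 .$$
Set
$$R^\rho_{yk}=A^\rho_{yk}-\int_0^\rho\big(a_y(s)-\bar a(s)\big)\,ds .$$
Each entry is Lipschitz in $\rho$, with derivative at most $\bar a\le0$ almost everywhere. Since $C\mathbf 1=\pi$, we have $\langle R^\rho,C\rangle=\langle A^\rho,C\rangle$ on $\mathcal C$. By Step 1, $(R^\rho,\tau)$ is a reward path. ∎

## G. Standard Metrics: Proof of Corollary 5.3

The first row of the table follows from Theorem 4.2.

**Admissibility.** The other metrics are continuous on $\mathcal C$, smooth near $\Pi$, and uniquely maximized at $\Pi$. Only the Matthews correlation needs comment.

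As $\hat\pi\to e_k$, its numerator is $O(1-\hat\pi_k)$ and its denominator is of order $\sqrt{1-\hat\pi_k}$, which gives continuity. It is the correlation between the vectors $e_y$ and $e_{\hat y}$, where $\hat y$ is the prediction. It equals one only if $e_{\hat y}-\hat\pi$ is a fixed positive multiple of $e_y-\pi$ almost surely. Subtracting this identity for two labels forces $\hat y=y$.

Differentiation at $\Pi$ gives the following marginal costs, all of which satisfy the third admissibility condition:

- $c_{yk}=1/S$ for Cohen's kappa and the Matthews correlation;
- $c_{yk}=1/(p\pi_y)$ for the G-mean and the H-mean;
- $c_{yk}$ proportional to $1/\pi_y+1/\pi_k$ for the macro F-measure and the mean intersection over union.

**Cohen's kappa.** On $\mathcal C$, it is a non-constant ratio of affine functions with a positive denominator. It is thus regular and quasi-linear, and Theorem 5.2 applies.

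**G-mean and H-mean.** On $\mathcal C^\circ$, these are smooth transformations, with positive derivative, of $\sum_k\log r_k$ and $-\sum_kr_k^{-1}$. Both sums have a negative definite Hessian in the recalls. A tie direction $\xi$ changes two recalls and satisfies $d\mathsf U[\xi]=0$. Hence $d^2\mathsf U[\xi,\xi]<0$, and Theorem 5.1(a) excludes every surrogate.

**The remaining three metrics.** If a consistent convex surrogate existed, the conclusion of Theorem 5.1(b) would extend by continuity to $\mathcal N\cap\mathcal C$. Consider the face of $\mathcal C$ on which the only errors are $C_{12}$ and $C_{21}$. Its level curves near $\Pi$ would then be straight segments.

Use the coordinates $s=C_{12}+C_{21}$ and $z=C_{12}-C_{21}$, and set $a=\pi_1+\pi_2$ and $a'=\pi_1-\pi_2$. The level curves are as follows.

- For the macro F-measure, they are the parabolas
$$s=t\,(2\pi_1-z)(2\pi_2+z),\qquad t>0 .$$
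- For the mean intersection over union, they are the ellipses
$$4s(a+s)=t\big((a+s)^2-(z-a')^2\big),\qquad t>0\text{ small}.$$
- For the Matthews correlation, they are the elliptic arcs
$$s=S+a'z-t\sqrt{S(S+2a'z-2z^2)},\qquad t\text{ close to }1 .$$

None of these curves contains a segment, which completes the proof. ∎
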